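# A short proof of the exact asymptotic limit for kernel estimation of regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dau, Laloë and Servien found the exact limit of the rescaled volume of the symmetric difference between a regression level set and its kernel plug-in estimator. We derive this limit from Chebyshev's inequality, the central limit theorem and a change of variables, under weaker conditions on the bandwidth. The level may be given, or defined through a probability.

## 1 Introduction

In many regression problems, one only needs to know where the regression function $r(x)=\mathbb E[Y\mid X=x]$ reaches a threshold $t$. The target is then the level set $\mathcal L(t)=\{x\in\mathbb R^d: r(x)\ge t\}$. It may describe, for instance, the patients whose expected response calls for a given treatment (Scott and Davenport, 2007). The plug-in estimator $\mathcal L_n(t)$ is obtained by thresholding a kernel estimator of $r$ with bandwidth $h$, and its error is the volume $\lambda(\mathcal L_n(t)\Delta\mathcal L(t))$ of the symmetric difference.

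For density level sets, Cadre (2006) proved that $\sqrt{nh^d}$ times this volume converges in probability to an explicit constant. Mason and Polonik (2009) established asymptotic normality, and Doss and Weng (2018) and Qiao (2018) expanded the expected error. For regression, Laloë and Servien (2013) obtained the rate, and Dau, Laloë and Servien (2020) the exact limit.

The proofs of Cadre and of Dau et al. have three stages. A uniform deviation bound first confines the error to a thin band, whose width carries a logarithmic factor. The Berry–Esseen inequality then gives the expectation. Finally, the variance is controlled by a quantitative bound on the dependence between two points. Cadre obtains this bound by Gaussian smoothing and Fourier inversion. Dau et al. condition on local counts and use Stirling's formula and Bernstein's inequality.

Our objective is to show that all three stages can be dispensed with. We treat each level surface $\{r=t+s/\sqrt{nh^d}\}$ separately, and integrate in $s$ only at the end. On one surface the error is an integral of indicators over a fixed bounded parameter set. Convergence in distribution at one and two points is then enough, without any rate or uniformity.

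Several ingredients come from earlier work. Mason and Polonik (2009) combine the same rescaling of the normal direction with a bivariate central limit theorem and dominated convergence. They do so to compute an exact variance, after uniform localization and Poissonization. Integrating pointwise deviation bounds, instead of using uniform ones, is how Audibert and Tsybakov (2007) and Rigollet and Vert (2009) obtain rates for plug-in rules. The linearization of the event $\{r_n(x)\ge t\}$ is that of Dau et al. (2020), and the passage from a known to an unknown level follows that paper and Cadre (2006).

The setting is described in Section 2. The results are stated and discussed in Section 3, and Section 4 contains complete proofs.

## 2 Definitions, notations and assumptions

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$, where $Y$ is a bounded real variable and $X$ has a density $f$ on $\mathbb R^d$, $d\ge2$. Put $q(x)=\operatorname{Var}(Y\mid X=x)$. Given a probability density $K$ on $\mathbb R^d$ and a bandwidth $h=h(n)\to0$, set $\tilde K=\int K^2$ and

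$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \phi_n(x)=\frac1{nh^d}\sum_{i=1}^nY_i\,K\Big(\frac{x-X_i}h\Big).$$

The kernel estimator of $r$ is $r_n=\phi_n/f_n$, with $r_n=0$ where $f_n=0$. We write $\lambda$ for the Lebesgue measure and $\lambda_g(S)=\int_Sg\,d\lambda$. The $(d-1)$-dimensional Hausdorff measure is denoted by $\mathcal H$, and the standard normal distribution function by $\Phi$.

Fix $t\in(\inf r,\sup r)$ and let $\Sigma=r^{-1}\{t\}$. Estimation takes place in a set $\Lambda\subset\mathbb R^d$:

$$\mathcal L_n(u)=\{x\in\Lambda: r_n(x)\ge u\}.\tag{1}$$

- Assumptions on $(X,Y)$:

  **A0** $\Lambda$ is compact and its interior contains $\mathcal L(t)$;

  **A1** $r$ and $f$ are $C^2$ on $\mathbb R^d$, and $f>0$ on $\Lambda$;

  **A2** $\nabla r$ does not vanish on $\Sigma$;

  **A3** $q$ is continuous, and positive on $\Sigma$.

- Assumptions on the kernel and bandwidth:

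  **B1** $K$ is bounded, even, and zero outside the unit ball;

  **B2** $nh^d\to\infty$ and $nh^{d+4}\to0$.

These conditions follow from those of Dau et al. (2020), with $\Lambda$ equal to their compact set $\mathcal L(t^-)$, $t^-<t$. Such a $t^-$ always exists, because their assumptions hold on an open interval of levels.

The restriction to $\Lambda$ in (1) calls for a comment. Dau et al. define the estimator on all of $\mathbb R^d$, but their proof measures its error inside $\mathcal L(t^-)$ only (see the first line of their sketch and the proof of their Lemma 3). Their theorem has to be read in this way: Section 4.3 shows that it is false without the restriction.

## 3 Theoretical results

### 3.1 Known $t$

Define

$$\ell=\sqrt{\frac{2\tilde K}{\pi}}\int_\Sigma\frac{\sqrt{q/f}}{\|\nabla r\|}\,d\mathcal H .$$

**Theorem 1.** *If A0–A3, B1 and B2 hold, then*

$$\mathbb E\,\Big|\sqrt{nh^d}\,\lambda(\mathcal L_n(t)\Delta\mathcal L(t))-\ell\,\Big|\to0 .$$

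*In particular,*

$$\sqrt{nh^d}\,\lambda(\mathcal L_n(t)\Delta\mathcal L(t))\xrightarrow{\mathbb P}\ell\qquad\text{and}\qquad\sqrt{nh^d}\;\mathbb E\,\lambda(\mathcal L_n(t)\Delta\mathcal L(t))\to\ell .\tag{2}$$

The limits (2) are the two conclusions of Theorem 1 in Dau et al. (2020).

### 3.2 Unknown $t$

Suppose now that only $p=\mathbb P(r(X)\ge t)$ is given. The level is estimated by solving $\lambda_{f_n}(\mathcal L_n(u))=p$. To ensure that a solution exists, we add the following condition.

**B3** $K$ is $C^2$ and $nh^{d+2}/\log n\to\infty$.

**Theorem 2.** *If A0–A3 and B1–B3 hold, then:*

1. *almost surely, for all large $n$, exactly one real number $t_n$ satisfies $\lambda_{f_n}(\mathcal L_n(t_n))=p$;*
2. *$t_n\to t$ almost surely;*
3. *$\sqrt{nh^d}\,\lambda(\mathcal L_n(t_n)\Delta\mathcal L(t))\xrightarrow{\mathbb P}\ell$.*

Here $t_n$ is set to $0$ when the equation does not have a unique solution. This statement contains Theorem 2 of Dau et al. (2020).

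### 3.3 Discussion of the results

The shorter argument also needs fewer assumptions.

- Dau et al. require $nh^d/\log^8n\to\infty$ and $nh^{\min(d+4,2d)}\log^8n\to0$. In B2, both the logarithms and the condition on $nh^{2d}$ have disappeared.
- As a consequence, Theorem 2 covers $d=2$, which their bandwidth conditions exclude.
- Theorem 1 needs no smoothness of $K$, and only continuity of $q$.

Bandwidths of exact order $n^{-1/(d+4)}$ can be treated as well. The bias then enters the limit, as explained in the remark that ends Section 4.1.

## 4 Proofs

Throughout, $c$ is a positive constant which may change at each occurrence and does not depend on $n$, $x$ or $s$. We abbreviate

$$a=\sqrt{nh^d},\qquad D_n=\mathcal L_n(t)\Delta\mathcal L(t),\qquad\sigma=\sqrt{\tilde Kq/f}.$$

Thus $D_n\subset\Lambda$, and B2 says that $a\to\infty$ and $ah^2\to0$.

### 4.1 Proof of Theorem 1

We use the following case of the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Let $S_n$ be a sum of $n$ i.i.d. random vectors, whose law may depend on $n$ and whose norms are bounded by a constant $\varepsilon_n\to0$. If the mean and the covariance matrix of $S_n$ converge to $m$ and $\Gamma$, then $S_n$ converges in distribution to $\mathcal N(m,\Gamma)$.

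*Sketch of the proof.* A point of the surface $\{r=t+s/a\}$ is misclassified with probability close to $\Phi(-|s|/\sigma)$, and two distinct points are asymptotically independent (Lemma 3). The misclassified part of this surface therefore obeys a law of large numbers. By Chebyshev's inequality its expected size is at most $c\min(1,s^{-2})$, so we may integrate in $s$ (Proposition 4).

*Proof of Theorem 1.* Take $g=1$ in Proposition 4 and add the two limits. $\square$

**Lemma 3.** *Suppose that the assumptions of Theorem 1 hold.*

*(i) For all $n$ and all $x\in\Lambda\setminus\Sigma$,*

$$\mathbb P(x\in D_n)\le\frac{c}{a^2(r(x)-t)^2}.$$

*(ii) Let $s\ne0$, and let $x_n\to x$ and $y_n\to y$ in $\Lambda$, with $r(x_n)=r(y_n)=t+s/a$ for large $n$. Then $\mathbb P(x_n\in D_n)\to\Phi(-|s|/\sigma(x))$. If moreover $x\ne y$, then*

$$\mathbb P(x_n\in D_n,\ y_n\in D_n)\to\Phi\big(-|s|/\sigma(x)\big)\,\Phi\big(-|s|/\sigma(y)\big).$$

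*Proof.* For $x\in\Lambda$, put

$$\xi_i(x)=\frac{Y_i-t}{a f(x)}\,K\Big(\frac{x-X_i}h\Big),\qquad Z_n(x)=\sum_{i=1}^n\xi_i(x)=a\,\frac{f_n(x)}{f(x)}\,\big(r_n(x)-t\big).$$

The last equality also holds when $f_n(x)=0$, since both sides then vanish. So $Z_n(x)$ is either zero or of the same sign as $r_n(x)-t$, which gives

$$\{(r(x)-t)Z_n(x)<0\}\subset\{x\in D_n\}\subset\{(r(x)-t)Z_n(x)\le0\}.\tag{3}$$

Uniformly in $x\in\Lambda$, we have $|\xi_i(x)|\le c/a$ and

$$n\,\mathbb E\,\xi_1(x)=\frac a{f(x)}\int K(v)\,\big[(r-t)f\big](x-hv)\,dv=a\,(r(x)-t)+O(ah^2),\tag{4}$$

$$n\,\mathbb E\,\xi_1(x)^2=\frac1{f(x)^2}\int K(v)^2\,\big[(q+(r-t)^2)f\big](x-hv)\,dv\le c.\tag{5}$$

In (4) we applied Taylor's formula to the $C^2$ function $(r-t)f$. The linear term vanishes because $K$ is even.

(i) By (4) and (5), the variable $Z_n(x)-a(r(x)-t)$ has second moment at most $c$. By (3), its absolute value is at least $a|r(x)-t|$ when $x\in D_n$. Chebyshev's inequality gives the bound.

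(ii) The points $x$ and $y$ lie in $\Sigma$. By (4), $\mathbb EZ_n(x_n)\to s$, so $\mathbb E\xi_1(x_n)=O(1/n)$. Then (5) gives $\operatorname{Var}Z_n(x_n)\to\sigma(x)^2$, and the central limit theorem shows that $Z_n(x_n)$ converges in distribution to $\mathcal N(s,\sigma(x)^2)$. The same holds for $y_n$.

If $x\ne y$, then $\|x_n-y_n\|>2h$ for large $n$, which forces $\xi_1(x_n)\xi_1(y_n)=0$. Hence

$$\operatorname{Cov}\big(Z_n(x_n),Z_n(y_n)\big)=-n\,\mathbb E\xi_1(x_n)\,\mathbb E\xi_1(y_n)\to0 .$$

The central limit theorem now shows that $(Z_n(x_n),Z_n(y_n))$ converges in distribution to $(s+\sigma(x)N,\ s+\sigma(y)N')$, where $N$ and $N'$ are independent standard normal variables.

By A3 these limits have no atom at $0$, so the lower and upper bounds given by (3) have the same limiting probability. Both claims follow, since $\mathbb P\big(s(s+\sigma N)<0\big)=\Phi(-|s|/\sigma)$. $\square$

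**Proposition 4.** *Suppose that the assumptions of Theorem 1 hold, and let $g:\mathbb R^d\to\mathbb R$ be continuous. Then $a\,\lambda_g(\mathcal L(t)\setminus\mathcal L_n(t))$ and $a\,\lambda_g(\mathcal L_n(t)\setminus\mathcal L(t))$ both converge in $L^1(\mathbb P)$ to*

$$\frac1{\sqrt{2\pi}}\int_\Sigma\frac{g\,\sigma}{\|\nabla r\|}\,d\mathcal H .$$

*Proof.* At each point of $\Sigma$, some partial derivative of $r$ is nonzero, say $\partial_dr$. By the inverse function theorem, the map $x\mapsto(x_1,\dots,x_{d-1},r(x)-t)$ is a $C^1$ diffeomorphism from an open neighbourhood $U\subset\Lambda$ of that point onto $V\times(-\varepsilon,\varepsilon)$, where $V$ is a ball of $\mathbb R^{d-1}$. Let $\psi$ be its inverse.

The statement is linear in $g$, and $\Sigma$ is compact. By a finite partition of unity, we may therefore assume either that $g$ vanishes near $\Sigma$, or that $g$ has compact support in one such $U$. In the first case $|r-t|$ is bounded away from $0$ on $\Lambda\cap\operatorname{supp}g$, so Lemma 3(i) gives $a\,\mathbb E\lambda_{|g|}(D_n)\le c/a\to0$.

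In the second case, the function $G=(g/|\partial_dr|)\circ\psi$ is continuous and bounded. Define

$$T_n(s)=\int_VG(z,s/a)\,\mathbb 1_{\{\psi(z,s/a)\in D_n\}}\,dz\quad\text{for }|s|<a\varepsilon,$$

and $T_n(s)=0$ otherwise. The change of variables $x=\psi(z,s/a)$, under which $r(x)=t+s/a$, gives

$$a\,\lambda_g(\mathcal L(t)\setminus\mathcal L_n(t))=\int_0^\infty T_n(s)\,ds,\qquad a\,\lambda_g(\mathcal L_n(t)\setminus\mathcal L(t))=\int_{-\infty}^0T_n(s)\,ds.\tag{6}$$

Fix $s\ne0$. Fubini's theorem, Lemma 3(ii) and bounded convergence yield

$$\mathbb E\,T_n(s)\to T(s):=\int_VG(z,0)\,\Phi\Big(\frac{-|s|}{\sigma(\psi(z,0))}\Big)\,dz .$$

The same argument on $V\times V$, whose diagonal is negligible because $d\ge2$, yields $\mathbb E\,T_n(s)^2\to T(s)^2$. Hence $\mathbb E|T_n(s)-T(s)|\to0$.

By Lemma 3(i), $\mathbb E|T_n(s)|\le c\min(1,s^{-2})$, and in the limit $|T(s)|$ obeys the same bound. Dominated convergence gives

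$$\int_{\mathbb R}\mathbb E|T_n(s)-T(s)|\,ds\to0 .$$

Since $T$ is even, both quantities in (6) converge in $L^1(\mathbb P)$ to $\int_0^\infty T$. As $\int_0^\infty\Phi(-s/\sigma)\,ds=\sigma/\sqrt{2\pi}$, we find

$$\int_0^\infty T(s)\,ds=\frac1{\sqrt{2\pi}}\int_V\frac{g\,\sigma}{|\partial_dr|}\big(\psi(z,0)\big)\,dz=\frac1{\sqrt{2\pi}}\int_\Sigma\frac{g\,\sigma}{\|\nabla r\|}\,d\mathcal H .$$

For the last equality, note that $\Sigma\cap U$ is a graph over $V$ with slopes $-\partial_jr/\partial_dr$, $j<d$. Its area element is therefore $d\mathcal H=(\|\nabla r\|/|\partial_dr|)\,dz$. $\square$

*Remark.* Suppose that $nh^{d+4}\to\kappa^2$ with $\kappa\in(0,\infty)$. Lemma 3(i) is unchanged, because it only requires $ah^2$ to be bounded. In Lemma 3(ii), the limiting mean becomes $s+\kappa b(x)$, where

$$b(x)=\frac1{2f(x)}\int K(v)\,v^{\top}\nabla^2\big[(r-t)f\big](x)\,v\,dv .$$

The limiting probability is then $\mathbb P(s(s+\kappa b+\sigma N)<0)$, and its integral over $s\in\mathbb R$ equals $\mathbb E|\kappa b+\sigma N|$. Adding the two integrals in (6), we obtain Theorem 1 with $\ell$ replaced by $\int_\Sigma\mathbb E|\kappa b+\sigma N|\,\|\nabla r\|^{-1}d\mathcal H$. Qiao (2018, Corollary 3.1) gives the corresponding formula for the expected error in the density case.

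### 4.2 Proof of Theorem 2

The assumptions of Theorem 2 are in force in this subsection. Put

$$P_n(u)=\int_\Lambda f_n\,\mathbb 1_{\{r_n\ge u\}}\,d\lambda,\qquad P(u)=\int_\Lambda f\,\mathbb 1_{\{r\ge u\}}\,d\lambda .$$

Both functions are nonincreasing, and $P(t)=p$.

*Proof of Theorem 2.* The first two points are Proposition 6. The third follows from Theorem 1 and Proposition 7, because

$$\big|\lambda(\mathcal L_n(t_n)\Delta\mathcal L(t))-\lambda(D_n)\big|\le\lambda(\mathcal L_n(t_n)\Delta\mathcal L_n(t)).\qquad\square$$

The next lemma is classical, and we include its proof for completeness.

**Lemma 5.** *Almost surely, $f_n\to f$, $r_n\to r$ and $\nabla r_n\to\nabla r$ uniformly on $\Lambda$.*

*Proof.* Let $F_n$ be $f_n$, $\phi_n$ or one of their first partial derivatives. Let $F$ be, correspondingly, $f$, $rf$ or the same derivative of these. Since $\min_\Lambda f>0$, it suffices to show that $F_n\to F$ uniformly on $\Lambda$, almost surely. The mean $\mathbb EF_n(x)=\int K(v)F(x-hv)\,dv$ converges to $F(x)$ uniformly on $\Lambda$.

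For $x\in\Lambda$, $F_n(x)$ is an average of $n$ i.i.d. variables bounded by $M=ch^{-d-1}$, with second moment at most $w=ch^{-d-2}$. For $\eta>0$, Bernstein's inequality states that

$$\mathbb P\big(|F_n(x)-\mathbb EF_n(x)|>\eta\big)\le2\exp\Big(-\frac{n\eta^2}{2w+4M\eta/3}\Big).$$

By B3, this is $O(n^{-k})$ for every $k$. Moreover, $F_n-\mathbb EF_n$ is Lipschitz with constant $ch^{-d-2}$, which is at most $n$ for large $n$. Take an $n^{-2}$-net of $\Lambda$ with $O(n^{2d})$ points. A union bound over the net and the Borel–Cantelli lemma complete the proof. $\square$

**Proposition 6.** *Almost surely, the equation $P_n(u)=p$ has a unique solution $t_n$ for all large $n$, and $t_n\to t$.*

*Proof.* Let $B\subset\Lambda$ be an open ball centred at a point of $\Sigma$. By A2, we can choose $\delta>0$ such that $r(B)\supset[t-2\delta,t+2\delta]$ and $\nabla r\ne0$ on the compact set $\Lambda\cap\{|r-t|\le2\delta\}$. Put $I=[t-\delta,t+\delta]$ and work on the event of Lemma 5. For large $n$, $f_n>0$ on $\Lambda$ and the following two facts hold.

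- The gradient $\nabla r_n$ does not vanish on $\Lambda\cap r_n^{-1}(I)$. So $\Lambda\cap\{r_n=u\}$ is negligible for each $u\in I$, and $P_n$ is continuous on $I$.
- By the intermediate value theorem, $r_n(B)\supset I$. So for $u<u'$ in $I$ the open set $B\cap\{u<r_n<u'\}$ is nonempty, and $P_n$ is strictly decreasing on $I$.

Both facts also hold for $r$ and $P$. In particular, dominated convergence gives $P_n(u)\to P(u)$ for each $u\in I$. For any $\eta\in(0,\delta]$, we thus have $P_n(t-\eta)>p>P_n(t+\eta)$ for large $n$. The equation then has exactly one real solution, and it lies in $(t-\eta,t+\eta)$. $\square$

**Proposition 7.** *We have $a\,\lambda(\mathcal L_n(t_n)\Delta\mathcal L_n(t))\xrightarrow{\mathbb P}0$.*

*Proof.* The sets $\mathcal L_n(t_n)$ and $\mathcal L_n(t)$ are nested. So, almost surely for large $n$,

$$\big(\min_\Lambda f_n\big)\,\lambda(\mathcal L_n(t_n)\Delta\mathcal L_n(t))\le|P_n(t)-P_n(t_n)|=|P_n(t)-p| .$$

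Since $\min_\Lambda f_n\to\min_\Lambda f>0$, it remains to show that $P_n(t)-p=o_{\mathbb P}(1/a)$. We have

$$|P_n(t)-p|\le\big|\lambda_{f_n}(\mathcal L(t))-p\big|+\lambda(D_n)\sup_\Lambda|f_n-f|+\big|\lambda_f(\mathcal L_n(t)\setminus\mathcal L(t))-\lambda_f(\mathcal L(t)\setminus\mathcal L_n(t))\big| .$$

The variable $\lambda_{f_n}(\mathcal L(t))$ is an average of $n$ i.i.d. variables with values in $[0,1]$. Its mean is $p+O(h^2)$, by the Taylor expansion used in (4). The first term is therefore $O_{\mathbb P}(n^{-1/2}+h^2)=o_{\mathbb P}(1/a)$. The second term is $o_{\mathbb P}(1/a)$ by Theorem 1 and Lemma 5. So is the third, by Proposition 4 with $g=f$. $\square$

### 4.3 Necessity of the restriction to $\Lambda$

The error of the unrestricted estimator is

$$\lambda(\{r_n\ge t\}\Delta\mathcal L(t))=\lambda(D_n)+\lambda(\{r_n\ge t\}\setminus\Lambda).$$

By Theorem 1, it satisfies the limits (2) exactly when the last term is $o(1/a)$, in probability and in mean respectively. This can fail because of isolated observations in the tails of $f$.

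**Proposition 8.** *Let $d=2$, let $X$ be standard Gaussian and, given $X=x$, let $Y$ be Bernoulli with parameter $r(x)=\frac14+\frac12e^{-\|x\|^2}$. Take $t=\frac12$, $h=n^{-1/3}$ and any $C^2$ kernel satisfying B1. Then $\lambda(\{r_n\ge t\}\Delta\mathcal L(t))$ does not tend to $0$ in probability.*

This example satisfies all the assumptions of Theorem 1 in Dau et al. (2020), with the interval of levels $\Theta=(0.4,0.6)$ and $t^-=0.3$.

*Proof.* For large $n$, the set $A_n=\{1\le nh^2f\le2\}$ is an annulus of area $2\pi\log2$. Its radii are of order $\sqrt{\log n}$, so it is disjoint from $\mathcal L(t)$. Since $h\sqrt{\log n}\to0$, we have $f(x-hv)/f(x)\to1$ uniformly in $x\in A_n$ and $\|v\|\le1$.

Let $\rho_n(x)=\mathbb P\big(K((x-X)/h)>0\big)$. It follows that $n\rho_n(x)$ stays between two positive constants on $A_n$. Consider the event that exactly one observation has positive weight at $x\in A_n$, and that its response is $1$. Its probability is at least

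$$\tfrac14\,n\rho_n(x)\,(1-\rho_n(x))^{n-1}\ge c>0,$$

and on this event $r_n(x)=1$. The variables $\lambda(A_n\cap\{r_n\ge t\})$ are thus uniformly bounded, with expectations bounded away from $0$. Hence they do not tend to $0$ in probability. $\square$
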